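# The Number of States a Hidden Markov Model Needs to Imitate a Gaussian Segmental Model with Geometric Durations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a gaussian segmental hidden Markov model, each segment draws a random target and emits noisy copies of it. A conventional hidden Markov model (HMM) can remember the target only by using extra states. This paper asks how many states are needed to imitate $T$ frames of $n$-dimensional output in total variation. For irreducible segmental models with geometric durations and a common intra-segment covariance, the answer has order $(\log T)^{3n/2}$, even if the HMM may use arbitrary output distributions.

For a one-state segmental model, a sharp threshold with an explicit constant is obtained. In dimension 1 it holds among all HMMs. In dimensions 8 and 24 it holds among gaussian mixture HMMs whose component covariances are no smaller than the intra-segment covariance, and the constant is set by the packing density of the $E_8$ or Leech lattice. A recent preprint on circle packing extends the latter result to dimension 2.

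## 1 Executive Summary

Segmental HMMs differ from conventional HMMs in two ways: they allow general segment durations, and they hold a random target fixed throughout a segment. This paper measures the second difference. Durations are taken to be geometric, which a conventional HMM reproduces at no cost.

The obvious way to imitate a continuous target is to restrict it to a grid and give each grid point a state. A general HMM has many other options, since it may move between states within a segment and use elaborate output distributions. It is shown that, asymptotically, these options save at most a constant factor. For a one-state scalar segmental model they save nothing to leading order. The same is true in dimensions 8 and 24, provided that the outputs are gaussian mixtures which respect a variance floor.

## 2 Introduction

Russell [1] introduced gaussian segmental HMMs to separate variation between segments from variation within them. He illustrated, with a one-state example, the structure which is lost when the two are merged. He also described the model as a continuous gaussian mixture whose component cannot change during a segment. Gales and Young [2] showed that conventional HMMs are special cases of segmental ones. The converse question is considered here: how large must a conventional HMM be before its output cannot be told apart from that of a segmental model?

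The one-state model with geometric durations is also the noisy step function model of Yao [3]. State expansion has been used to imitate duration distributions [4], and approximation by an HMM of given size has been studied as an optimisation problem [5]. No earlier bound on the cost of imitating the target is known to the author.

The closest quantitative results concern a single gaussian mixture. Following Wu and Verdú [6], Ma, Wu and Yang [7] showed that a scalar gaussian mixing distribution needs of order $\log(1/\epsilon)$ components for accuracy $\epsilon$. Their lower bound uses the rank of a trigonometric moment matrix, and that idea is the starting point of section 6. Their bounds match up to constant factors and concern mixtures of one prescribed density. Here the boundaries are hidden, the competitor has arbitrary dynamics, the order of growth is different, and exact constants are found. The exact constant in their problem is not determined here.

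Several other ideas are borrowed:

- The use of a lattice whose reciprocal is a dense packing is due to Petersen and Middleton [8].
- Tapering the density of nodes is a familiar device in approximation theory; see, for example, [9].
- Counting dimensions by traces follows Landau [10].
- The inequality in section 7 is a Euclidean form of the linear programming bound for designs [11], using the functions of Cohn and Elkies [12]. A related extremal problem for point configurations with a spectral gap is treated in [13].

The main new steps are a family of test functions which isolates one long segment without knowledge of its boundaries, and a proof that an accurate HMM with a variance floor must contain a positive cubature rule.

The paper is organised as follows. Section 3 defines the models and section 4 states the result. Section 5 gives the construction. Sections 6 and 7 prove the two lower bounds, using an estimate proved in appendix A.

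## 3 Conventional and Segmental Hidden Markov Models

### 3.1 Definition of the models

The **segmental model** has states $1,\dots,N$, any initial distribution, and an irreducible transition matrix $(A_{jl})$. Self-transitions are allowed. On entering state $j$ it independently draws

- a duration $d\ge1$ with probability $(1-p_j)p_j^{d-1}$, where $0<p_j<1$;
- a target $c\in\mathbb R^n$ from the pdf $\phi_j$ of $\mathcal N(\mu_j,\gamma_j)$.

It emits $d$ independent frames from $\mathcal N(c,\tau)$ and then makes a transition. The matrices $\gamma_j$ and $\tau$ are positive definite. Put $\lambda_j=-\log p_j$, and let $P_T$ be the law of the first $T$ frames.

A **conventional HMM** is a Markov chain $x_t$ on $K$ states, with any initial distribution. Given the chain, the frames $y_t$ are independent, and the law of $y_t$ depends only on $x_t$. These output laws are arbitrary.

The HMM is **floored** if each output law is the convolution of a probability measure with $\mathcal N(0,\tau)$. This includes every finite or continuous gaussian mixture whose component covariances are at least $\tau$ in the semidefinite order. The number of components per state is unlimited.

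### 3.2 Packing constants

Let $\operatorname{vol}(r)$ be the volume of a ball of radius $r$ in $\mathbb R^n$, and let $\Delta_n$ be the greatest density of a lattice sphere packing. Call a real even Schwartz function $g$ *admissible* if $g(x)\le0$ for $|x|\ge1$, $\hat g\ge0$, and $\hat g(0)=\int g>0$. Put

$$\Delta(g)=\operatorname{vol}(1/2)\,\frac{g(0)}{\hat g(0)},\qquad \Delta_n^{LP}=\inf_g\Delta(g).$$

Cohn and Elkies [12] proved that $\Delta_n\le\Delta_n^{LP}$. Equality holds for $n=8$, with value $\pi^4/384$ [14], and for $n=24$, with value $\pi^{12}/12!$ [15]. Equality for $n=2$, with value $\pi/(2\sqrt3)$, is the result of the preprint [16]. Clearly $\Delta_1=1$.

## 4 The Number of States

### 4.1 Statement of the result

Put $L=\log T$ and

$$V_j=\frac{n!}{\Gamma(\frac n2+1)\,\Gamma(\frac{3n}2+1)}\sqrt{\frac{\det\gamma_j}{\det\tau}}\left(\frac{L^3}{32\lambda_j}\right)^{n/2}.\tag{1}$$

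Let $Q_T$ denote the law of $T$ frames from a conventional HMM, which may depend on $T$. Total variation distance, TV, takes values in $[0,1]$.

**Claim 1.** Fix a segmental model as in section 3.1, and $0<\eta<1$. As $T\to\infty$:

(a) There are HMMs with at most $(1+\eta)\sum_jV_j/\Delta_n$ states, each state emitting a single gaussian with covariance $\tau$, such that $\mathrm{TV}(P_T,Q_T)\to0$.

(b) Every sequence of HMMs with at most $(1-\eta)\max_jV_j$ states has $\mathrm{TV}(P_T,Q_T)\to1$.

(c) Every sequence of floored HMMs with at most $(1-\eta)\max_jV_j/\Delta_n^{LP}$ states has $\mathrm{TV}(P_T,Q_T)\to1$.

For $N=1$ the bounds meet in the following cases. The best attainable distance tends to 1 below the threshold and to 0 above it.

| Dimension | Competing HMMs | Threshold |
|---|---|---|
| 1 | all | $V_1$ |
| 2 (using [16]) | floored | $(2\sqrt3/\pi)\,V_1$ |
| 8 | floored | $(384/\pi^4)\,V_1$ |
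| 24 | floored | $(12!/\pi^{12})\,V_1$ |

### 4.2 A simple example

For one state and scalar frames the threshold is

$$\frac{\sqrt2}{3\pi}\sqrt{\frac{\gamma}{\lambda\tau}}\;(\log T)^{3/2}.$$

The following heuristic explains its form. Take $\mu=0$ and $\tau=1$. A grid of spacing $2\pi/R$ leaves a ripple of relative size $e^{-R^2/(2d)}$ in the pdf of the mean of $d$ frames. There are roughly $Te^{-c^2/(2\gamma)-\lambda d}$ segments of duration $d$ with target near $c$. The ripple should therefore be invisible when

$$c^2/(2\gamma)+\lambda d+R^2/d\ge L\quad\text{for every }d.$$

This requires $R\ge(L-c^2/(2\gamma))/(2\sqrt\lambda)$. Integrating the grid density $R/(2\pi)$ gives the threshold.

### 4.3 Notation for the proofs

After a linear change of coordinates, assume that $\tau=\mathrm{Id}$. Write $\varphi_s$ for the pdf of $\mathcal N(0,s\,\mathrm{Id})$, and put

$$I_j(a)=\tfrac12a^\top\gamma_j^{-1}a,\qquad \rho_j(a)=\frac{(L-I_j(a))_+}{4\sqrt{\lambda_j}}.$$

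Polar coordinates and the beta integral give

$$V_j=(2\pi)^{-n}\int\operatorname{vol}(\rho_j(a))\,da.\tag{2}$$

The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex, is subadditive over products, and satisfies $H^2/2\le\mathrm{TV}\le H$.

The letters $C$ and $\kappa$ denote positive constants which may change from line to line. They do not depend on $L$ or on the competing HMM. A quantity is **negligible** if it is uniformly $O(e^{-\kappa\sqrt L})$. This property is preserved by square roots and by multiplication by powers of $L$. Throughout, $L$ is sufficiently large.

## 5 Construction of a Conventional HMM

### 5.1 Approximation of the state model

Fix one segmental state and drop its index. Let $P^{(d)}$ be the law of a segment of $d$ frames. Let $P_\nu^{(d)}$ be the same law with the target drawn from a measure $\nu$ instead.

**Claim 2.** For each $\eta>0$ there are probability measures $\nu$, with at most $(1+\eta)V$ atoms, such that

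$$\sum_{d\ge1}p^{d-1}H^2(P^{(d)},P_\nu^{(d)})=o(e^{-L}).\tag{3}$$

**Proof.** By translation take $\mu=0$. Fix $\delta>0$ and an integer $J$, and put $L'=(1+\delta)L$ and $s=L^{-1/2}$. The true target can be drawn in two stages: first $a\sim\mathcal N(0,\gamma-s\,\mathrm{Id})$, then $c\sim\mathcal N(a,s\,\mathrm{Id})$. Only the second stage will be changed.

For $0\le r<J$ define

$$S_r=\{a:rL'/J\le I(a)<(r+1)L'/J\},\qquad R_r=\frac{(1-r/J)L'}{2\sqrt\lambda}.$$

Scale a fixed densest lattice packing to have minimum distance $R_r$, and call it $\Lambda_r^*$. Let $\Lambda_r=\{c:c\cdot\omega\in2\pi\mathbb Z\text{ for all }\omega\in\Lambda_r^*\}$. The number of points of $\Lambda_r$ per unit volume is

$$D_r=\frac{\operatorname{vol}(R_r/2)}{(2\pi)^n\Delta_n}.$$

If $a\in S_r$, draw $c\in\Lambda_r$ with probability proportional to $\varphi_s(c-a)$. If $I(a)\ge L'$, take $c=0$.

Poisson summation gives, uniformly for $m\in\mathbb R^n$ and $0<v\le R_r^2$,

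$$D_r^{-1}\sum_{c\in\Lambda_r}\varphi_{1/v}(c-m)=\sum_{\omega\in\Lambda_r^*}e^{i\omega\cdot m-|\omega|^2/(2v)}=1+O(e^{-R_r^2/(2v)}).\tag{4}$$

As a function of $c$, the product $\varphi_s(c-a)\prod_{t\le d}\varphi_1(y_t-c)$ is a multiple of some $\varphi_{1/v}(c-m)$, with $v=d+\sqrt L$. Let $d\le L'/\lambda$, and apply (4) both to this product and to the normalising sum. Given $a\in S_r$, the ratio of the new and old segment pdfs is $1+O(e^{-R_r^2/(2v)})$. Their squared Hellinger distance is therefore $O(e^{-R_r^2/v})$.

Since $2I(a)$ is stochastically dominated by a $\chi_n^2$ variable, $S_r$ has probability at most $e^{-rL'/J+o(L)}$. Moreover

$$\frac{rL'}J+\lambda d+\frac{R_r^2}{d+\sqrt L}\ \ge\ \frac{rL'}J+2\sqrt\lambda R_r-\lambda\sqrt L\ =\ L'-\lambda\sqrt L.$$

The cases $d>L'/\lambda$ and $I(a)\ge L'$ have total weight at most $e^{-L'+o(L)}$. By convexity, the sum in (3) is at most $e^{-L'+o(L)}$.

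To obtain finite support, replace $c$ by 0 whenever $|c-a|>L^{1/3}$. The identity $\varphi_s(u)=2^{n/2}e^{-|u|^2/(4s)}\varphi_{2s}(u)$ and (4) show that this changes the target with probability $O(e^{-L^{7/6}/4})$. Hence (3) still holds.

Apart from 0, the atoms are points of $\Lambda_r$ within distance $L^{1/3}$ of $S_r$. Each $S_r$ is a fixed shell dilated by $\sqrt L$, so there are at most $(1+o(1))\sum_rD_r|S_r|$ atoms. This is an upper Riemann sum for (2), divided by $\Delta_n$, with $L'$ in place of $L$. For small $\delta$ and large $J$ the count is therefore at most $(1+\eta)V_j/\Delta_n$ for the chosen state $j$. This is the required bound, the symbol $V$ in the claim standing for $V_j/\Delta_n$. ∎

### 5.2 Multi-state models

**Proof of Claim 1(a).** Take a measure $\nu_j$ from Claim 2 for each $j$. Give the HMM one state $(j,c)$ for each atom $c$ of $\nu_j$, with output $\mathcal N(c,\mathrm{Id})$. The transition probability from $(j,c)$ to $(l,c')$ is

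$$p_j\mathbf 1_{(j,c)=(l,c')}+(1-p_j)A_{jl}\,\nu_l(c').$$

With the corresponding initial distribution, this generates the segmental model with $\nu_j$ in place of $\phi_j$.

The segmentation and its state labels have the same law in both models. Given these, the segments are independent. The expected number of segments in state $j$ with observed length $d$, including a possibly truncated last segment, is at most $Tp_j^{d-1}$. Convexity, subadditivity and (3) give $H^2(P_T,Q_T)=T\,o(e^{-L})\to0$. ∎

## 6 Mathematical Analysis of Arbitrary HMMs

### 6.1 Reduction to a short block

In the segmental model, the current state and target form a Markov chain at the frame level. From any starting point there is a probability, bounded below, that $N$ frames later the chain is in state 1 with a newly drawn target. It is therefore uniformly ergodic. Its stationary law has the form $\alpha_j\phi_j(c)\,dc$ with all $\alpha_j>0$.

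Now regard $L$ as a free parameter in (1) and (2). Put $\ell=\lceil L/\min_j\lambda_j\rceil$, and let $P$ be the stationary law of the block $y_{1-\ell},\dots,y_\ell$.

**Claim 3.** Let $\eta>0$ and let $L$ be sufficiently large. Suppose that $Q$ is the law of a block from a $K$-state HMM and that $H^2(P,Q)\le e^{-L}$. Then $K\ge(1-\eta)\max_jV_j$. If the HMM is floored, then $K\ge(1-\eta)\max_jV_j/\Delta_n^{LP}$.

**Proof of Claim 1(b) and (c), assuming Claim 3.** Apply Claim 3 with $\eta/2$ and $L=(1-\epsilon)\log T$, where $(1-\eta/2)(1-\epsilon)^{3n/2}>1-\eta$. Whatever its initial distribution, the competing HMM has

$$\int\sqrt{dP\,dQ}\le1-\tfrac12e^{-L}.\tag{5}$$

Select $m=\lfloor T/L^3\rfloor$ blocks from the record, each preceded by a gap of $\lceil L^2\rceil$ frames. Under $P_T$ their joint law is within $O(me^{-\kappa L^2})=o(1)$ of $P^{\otimes m}$ in total variation.

Under $Q_T$, the law of a block given the earlier blocks is that of the same HMM with another initial distribution. Integrate out the blocks from last to first, using (5) each time. The Hellinger affinity between their joint law and $P^{\otimes m}$ is at most $(1-\frac12e^{-L})^m$, which tends to 0. Hence the total variation distance tends to 1. ∎

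### 6.2 Definition of the test functions

Two segmental states have the same *type* if they have the same $(\mu_j,\gamma_j,p_j)$. Say that $j$ *leads* at a point $a\ne0$ if $\rho_j(a)>0$ and each state $l$ of another type satisfies either

(i) $\rho_l(a)<\rho_j(a)$, or

(ii) $(\gamma_l,p_l)=(\gamma_j,p_j)$ and $a^\top\gamma_j^{-1}(\mu_l-\mu_j)<0$.

When $N=1$, conditions (i) and (ii) are vacuous.

Put $\rho=\max_j\rho_j$. The regions where the different types lead are open and disjoint, and they scale with $\sqrt L$. They cover $\{\rho>0\}$ up to a null set, since ties lie in zero sets of nonzero polynomials.

Fix $0<\delta<1$ and a compact subset $Z$ of the union of these regions at $L=1$. Define

$$\mathcal A=\sqrt L\,Z,\qquad\Omega=\{(a,\omega):a\in\mathcal A,\ |\omega|\le(1-\delta)\rho(a)\}.$$

By (2), $\delta$ and $Z$ can be chosen so that

$$(2\pi)^{-n}|\Omega|\ge(1-\eta/2)\max_jV_j.\tag{6}$$

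Put $\beta=\sqrt L$. For $\zeta=(a,\omega)$ define

$$\psi_\zeta(c)=(\beta/\pi)^{n/4}\exp\left(-\tfrac\beta2|c-a|^2+i\omega\cdot c\right).$$

The $L^2$ inner products of these functions are

$$\langle\psi_\zeta,\psi_{\zeta'}\rangle=\exp\left(-\frac{\beta|a-a'|^2}4-\frac{|\omega-\omega'|^2}{4\beta}+\frac i2(\omega-\omega')\cdot(a+a')\right).\tag{7}$$

For $a\in\mathcal A$ with leader $j$, let $\bar\alpha_j$ be the sum of $\alpha_l$ over states of that type, and put

$$h=L-I_j(a),\qquad d=\left\lceil\frac h{4\lambda_j}\right\rceil,\qquad\Phi_a=\bar\alpha_jp_j^{2d-1}\phi_j,\qquad q_a=\log\frac{\psi_{a,0}}{\sqrt{\Phi_a}}.$$

Then $h\ge\kappa L$ and $\kappa L\le d\le\ell$. Primes will denote the same quantities at $a'$. Define a function of $d$ targets by

$$F_\zeta(c_1,\dots,c_d)=\exp\left(\frac1d\sum_{t=1}^d\bigl(q_a(c_t)+i\omega\cdot c_t\bigr)\right).\tag{8}$$

This function has a bounded unbiased estimator. The polynomial $q_a$ is quadratic with Hessian $-dB$, where $B=(\beta\,\mathrm{Id}-\frac12\gamma_j^{-1})/d$ is positive definite with norm $O(L^{-1/2})$. Let $q^*$ be its maximum, attained at $c^*$. With $G=(\mathrm{Id}-B)^{-1}$ and $u_t=y_t-c^*$, put

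$$f_\zeta(y)=(\det G)^{d/2}\exp\left(q^*+i\omega\cdot c^*+\frac{\omega^\top G\omega}{2d}+\sum_{t=1}^d\Bigl(\frac id\,\omega^\top Gu_t-\frac12u_t^\top BGu_t\Bigr)\right).\tag{9}$$

If the $y_t\sim\mathcal N(c_t,\mathrm{Id})$ are independent, then

$$\mathbf E f_\zeta(y_1,\dots,y_d)=F_\zeta(c_1,\dots,c_d).\tag{10}$$

To check this, diagonalise $B$, note that $\mathrm{Id}+BG=G$, and use the scalar identity

$$\mathbf E\,e^{-bu^2/2+i\theta u}=(1+b)^{-1/2}\exp\frac{-bx^2/2+i\theta x-\theta^2/2}{1+b},\qquad u\sim\mathcal N(x,1).$$

A superscript $-$ will mean evaluation at times $1-d,\dots,0$, and a superscript $+$ evaluation at times $1,\dots,d$.

**Claim 4.** If $Q$ is any law on the block with $H^2(P,Q)\le e^{-L}$, then for $\zeta,\zeta'\in\Omega$,

$$\mathcal K(\zeta,\zeta'):=\mathbf E_Q\bigl[f_\zeta^-\,\overline{f_{\zeta'}^+}\bigr]=\langle\psi_\zeta,\psi_{\zeta'}\rangle+\text{negligible}.\tag{11}$$

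The proof is in appendix A.

### 6.3 Counting the states

**Proof of the first part of Claim 3.** Past and future are independent given $x_0$. Omitting states of probability zero,

$$\mathcal K(\zeta,\zeta')=\sum_kQ(x_0=k)\,\mathbf E[f_\zeta^-\mid x_0=k]\;\overline{\mathbf E[f_{\zeta'}^+\mid x_0=k]}.$$

The integral operator on $L^2(\Omega)$ with this kernel has rank at most $K$. Cauchy–Schwarz, applied to its singular values, gives

$$\left|\int_\Omega\mathcal K(\zeta,\zeta)\,d\zeta\right|^2\le K\iint_{\Omega^2}|\mathcal K|^2.$$

By (7), $\|\psi_\zeta\|=1$ and $\int_{\mathbb R^{2n}}|\langle\psi_\zeta,\psi_{\zeta'}\rangle|^2d\zeta'=(2\pi)^n$. Also $|\Omega|$ is a constant times $L^{3n/2}$. By (11), the left side is $(1+o(1))|\Omega|^2$ and the double integral is at most $(2\pi)^n|\Omega|+o(1)$. Therefore

$$K\ge(1-o(1))(2\pi)^{-n}|\Omega|,$$

and (6) completes the proof. ∎

## 7 Relationship between Gaussian Mixture HMMs and Sphere Packing

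**Proof of the second part of Claim 3.** A floored HMM can be realised as $y_t=c_t+e_t$. Here $c_t$ is drawn from a law depending on $x_t$, and the $e_t$ are standard gaussian vectors, independent of each other and of everything else. The sequence $c_t$ need not be piecewise constant. By (10), equation (11) holds with $F$ in place of $f$. The proof has three stages.

**Stage 1: the states define a cubature rule.**

Fix $a,a'\in\mathcal A$ and put $r=(1-\delta)\min(\rho(a),\rho(a'))$. Weight the joint law of the states and the $c_t$ by $F_{a,0}^-F_{a',0}^+$. This gives a positive measure $\tilde Q$, whose mass is at most 2 by (11). Put

$$w_k(a,a')=\tilde Q(x_0=k)=Q(x_0=k)\,\mathbf E[F_{a,0}^-\mid x_0=k]\,\mathbf E[F_{a',0}^+\mid x_0=k].\tag{12}$$

Let $U$ be the mean of $c_{1-d},\dots,c_0$, and $U'$ the mean of $c_1,\dots,c_{d'}$. The weight factorises, so $U$ and $U'$ are still independent given $x_0$ under $\tilde Q$. For $|\omega|,|\omega'|\le r$, equations (8) and (11) give

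$$\int e^{i\omega\cdot U-i\omega'\cdot U'}d\tilde Q=\langle\psi_{a,\omega},\psi_{a',\omega'}\rangle+\text{negligible}.\tag{13}$$

When $\omega=\omega'$, the inner product does not depend on $\omega$. Hence $\int(1-\cos\omega\cdot(U-U'))\,d\tilde Q$ is negligible.

Use the metric $\operatorname{dist}(u,u')=\min(1,r|u-u'|)$. The average of $1-\cos\omega\cdot(u-u')$ over $|\omega|\le r$ is at least $\kappa\operatorname{dist}(u,u')^2$. By Cauchy–Schwarz, $\int\operatorname{dist}(U,U')\,d\tilde Q$ is negligible.

By conditional independence and Fubini's theorem, for each $k$ there is a point $z_k$ with

$$\mathbf E_{\tilde Q}[\operatorname{dist}(z_k,U')\mid x_0=k]\le\mathbf E_{\tilde Q}[\operatorname{dist}(U,U')\mid x_0=k].$$

With the triangle inequality, this shows that both $\operatorname{dist}(z_{x_0},U')$ and $\operatorname{dist}(z_{x_0},U)$ have negligible integrals.

Now $|e^{i\omega\cdot u}-e^{i\omega\cdot u'}|\le2\operatorname{dist}(u,u')$ for $|\omega|\le r$. So both $U$ and $U'$ may be replaced by $z_{x_0}$ in (13). Taking $\omega=-\omega'=\xi/2$ shows that $S(\xi)=\sum_kw_k(a,a')e^{i\xi\cdot z_k}$ satisfies

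$$|S(\xi)|=e^{-\beta|a-a'|^2/4}\,e^{-|\xi|^2/(4\beta)}+\text{negligible},\qquad|\xi|\le2r.\tag{14}$$

**Stage 2: the weights must be spread out.**

Let $g$ be admissible, and consider $\int g(\xi/2r)|S(\xi)|^2d\xi$. On expanding $|S|^2$, every term has a nonnegative integral, because $\hat g\ge0$ and $w_k\ge0$. The diagonal terms alone give $(2r)^n\hat g(0)\sum_kw_k(a,a')^2$.

On the other hand, $g\le0$ outside the unit ball, and $g\le g(0)$ everywhere because $\hat g\ge0$. So the integral is at most $g(0)\int_{|\xi|\le2r}|S|^2$. By (14),

$$\operatorname{vol}(r)\sum_kw_k(a,a')^2\le\Delta(g)(2\pi\beta)^{n/2}e^{-\beta|a-a'|^2/2}+\text{negligible}.\tag{15}$$

The points $z_k$ may depend on $a$ and $a'$, but they do not appear in (15).

**Stage 3: summation over locations.**

Put $v(a)=\operatorname{vol}((1-\delta)\rho(a))$ and $M_k=\int_{\mathcal A}v(a)w_k(a,a)\,da$. By (11), $\sum_kM_k=|\Omega|+o(1)$. The product form (12) gives

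$$w_k(a,a)w_k(a',a')=w_k(a,a')w_k(a',a)\le\tfrac12\bigl(w_k(a,a')^2+w_k(a',a)^2\bigr).$$

Since $\operatorname{vol}(r)=\min(v(a),v(a'))$, inequality (15) yields

$$\sum_kM_k^2\le\Delta(g)\iint_{\mathcal A^2}\max(v(a),v(a'))\,(2\pi\beta)^{n/2}e^{-\beta|a-a'|^2/2}\,da\,da'+o(1).$$

Pairs with $|a-a'|>1$ contribute negligibly. For the other pairs $v(a')/v(a)=1+O(L^{-1/2})$, because $\rho\ge\kappa L$ on $\mathcal A$ and $\rho$ is $C\sqrt L$-Lipschitz. Thus $\sum_kM_k^2\le(1+o(1))\Delta(g)(2\pi)^n|\Omega|$. Finally,

$$K\ge\frac{(\sum_kM_k)^2}{\sum_kM_k^2}\ge(1-o(1))\frac{|\Omega|}{(2\pi)^n\Delta(g)}.$$

Fix $g$ with $\Delta(g)$ sufficiently close to $\Delta_n^{LP}$ and use (6). ∎

## 8 Conclusions

For irreducible gaussian segmental models with geometric durations and a common intra-segment covariance, imitation on $T$ frames takes of order $(\log T)^{3n/2}$ conventional states. For one segmental state, a tapered lattice of targets attains the optimal constant among all HMMs in dimension 1. It does so among floored HMMs in dimensions 8 and 24, and also in dimension 2 given [16].

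The exact constant is not determined for several segmental states, for other dimensions, or for HMMs without a floor when $n\ge2$. The Poisson and gamma durations considered in [1] are not covered. The results are asymptotic in $T$ with the model fixed, so they should not be read as numerical estimates for speech corpora of practical size.

## A Proof of Claim 4

### A.1 Comparison with the leading state

For $a\in\mathcal A$ and any segmental state $l$, put $\chi_{a,l}=p_l^{2d}\phi_l\,\psi_{a,0}^2/\Phi_a$. Then

$$\chi_{a,l}(c)\le C\varphi_{1/\beta}(c-a),\tag{16}$$

and $C$ can be replaced by a negligible factor if $l$ is not of the leading type.

To prove this, let $j$ lead at $a$, and put $u=|c-a|$ and $\Xi=\log(p_l^{2d}\phi_l(c)/\Phi_a(c))$. Then

$$\chi_{a,l}(c)=2^{n/2}\varphi_{1/\beta}(c-a)\,e^{\Xi-\beta u^2/2}.$$

If $l$ has the type of $j$, then $\Xi=O(1)$. In case (ii) of section 6.2, compactness of $Z$ gives

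$$\Xi=c^\top\gamma_j^{-1}(\mu_l-\mu_j)+O(1)\le-\kappa\sqrt L+Cu.$$

In case (i), compactness gives $\rho_l(a)^2\le\rho_j(a)^2-\kappa L^2$. For every state $l$ and every $x\ge0$,

$$x\,(L-I_l(a)-2\lambda_lx)\le2\rho_l(a)^2,$$

with equality when $l=j$ and $x=h/(4\lambda_j)$. Comparing the two states at this value of $x$, and rounding, gives

$$I_l(a)+2\lambda_ld\ge I_j(a)+2\lambda_jd+\kappa L.$$

Hence $\Xi\le-\kappa L+C\sqrt L\,u+Cu^2$. In both cases $\Xi-\beta u^2/2\le-\kappa\sqrt L$ for all $u$, as required.

### A.2 The case $Q=P$

By (10), it suffices to evaluate $\mathbf E_P[F_\zeta^-\overline{F_{\zeta'}^+}]$. Expand over the ways in which segment boundaries divide the window $1-d,\dots,d'$ into pieces, and over the states of the pieces.

**One piece.** The term for state $l$ is

$$\alpha_lp_l^{d+d'-1}\int\frac{\phi_l\,\psi_\zeta\overline{\psi_{\zeta'}}}{\sqrt{\Phi_a\Phi_{a'}}}.$$

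Its modulus is at most $C\int\sqrt{\chi_{a,l}\chi_{a',l}}$. By A.1 this is negligible unless $l$ leads at both $a$ and $a'$.

If the same type leads at both points, its terms sum exactly to $\langle\psi_\zeta,\psi_{\zeta'}\rangle$. If different types lead, then $|a-a'|\ge\kappa\sqrt L$, so this inner product is itself negligible.

**Several pieces.** A division into pieces of lengths $d_i$ and states $l_i$ has probability at most $\prod_ip_{l_i}^{d_i-1}$. Given the division, the targets are independent with pdfs $\phi_{l_i}$.

Consider a piece in state $l$ which contains $sd$ past frames and $s'd'$ future frames, and put $\sigma=(s+s')/2$. It contributes to the modulus a factor of at most $p_l^{-1}\mathcal J$, where

$$\mathcal J=\int\phi_l^{1-\sigma}\chi_{a,l}^{s/2}\chi_{a',l}^{s'/2}.$$

Hölder's inequality and (16) give $\mathcal J\le C$.

If $\sigma\le\frac12$, then $\mathcal J$ is negligible. To see this, let $\mathcal O$ be the ball about 0 of radius $\frac12\min_{\mathcal A}|a|\ge\kappa\sqrt L$, and apply Hölder's inequality on $\mathcal O$ and on its complement.

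- On $\mathcal O$, each $\chi$ has mass at most $e^{-\kappa\beta L}$. The contribution is at most $e^{-\kappa\beta L\sigma}$, which is negligible since $\sigma\ge1/(2\ell)$.
- Outside $\mathcal O$, $\phi_l$ has mass at most $e^{-\kappa L}$. The contribution is at most $Ce^{-\kappa L/2}$.

The values of $\sigma$ over all pieces sum to 1, so at most one exceeds $\frac12$. There are at most $N^m(2\ell)^{m-1}$ labelled divisions with $m$ pieces. The total for $m\ge2$ is therefore bounded by

$$C\sum_{m\ge2}\bigl(C\ell e^{-\kappa\sqrt L}\bigr)^{m-1},$$

which is negligible. This proves (11) for $P$.

### A.3 Passage from $P$ to $Q$

From its definition,

$$q_a(c)=\lambda_jd+\tfrac12I_j(c-\mu_j)-\tfrac\beta2|c-a|^2+O(\log L).$$

Since $|a|=O(\sqrt L)$, maximising over $c$ gives

$$q^*=\lambda_jd+\tfrac12I_j(a)+O(\sqrt L)=\tfrac12L-\tfrac14h+O(\sqrt L).$$

Also $G=\mathrm{Id}+O(L^{-1/2})$, and $|\omega|^2/(2d)\le(1-\delta)h/8$ on $\Omega$. Equation (9) therefore gives

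$$0<f_{a,0}\le e^{L/2-h/4+O(\sqrt L)},\qquad|f_{a,\omega}|\le f_{a,0}\,e^{(1-\delta)h/8+O(\sqrt L)}.\tag{17}$$

Let $W=f_{a,0}^-f_{a',0}^+$ and $M=\sup W$. By A.2, $\mathbf E_PW\le2$, so $\mathbf E_PW^2\le2M$. By (17), $Me^{-L}\le e^{-(h+h')/4+O(\sqrt L)}$.

Apply $|u^2-v^2|\le2u|u-v|+(u-v)^2$ to the square roots of the densities of $P$ and $Q$ with respect to $P+Q$. Cauchy–Schwarz then gives

$$\int W\,|dP-dQ|\le2\sqrt{2Me^{-L}}+Me^{-L}\le e^{-(h+h')/8+O(\sqrt L)}.$$

By the second bound in (17),

$$\left|(\mathbf E_P-\mathbf E_Q)\bigl[f_\zeta^-\overline{f_{\zeta'}^+}\bigr]\right|\le e^{-\delta(h+h')/8+O(\sqrt L)}.$$

This is negligible because $h,h'\ge\kappa L$. ∎

## References

[1] M. J. Russell, memorandum on segmental hidden Markov models, Malvern, 1992. See also "A segmental statistical model for speech pattern processing", *Proceedings of the Institute of Acoustics*.

[2] M. J. F. Gales and S. J. Young, "Segmental hidden Markov models", *Eurospeech*, 1993.

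[3] Y.-C. Yao, "Estimation of a noisy discrete-time step function: Bayes and empirical Bayes approaches", *Ann. Statist.* 12, 1984.

[4] R. Langrock and W. Zucchini, "Hidden Markov models with arbitrary state dwell-time distributions", *Comput. Statist. Data Anal.* 55, 2011.

[5] L. Finesso, A. Grassi and P. Spreij, "Approximation of stationary processes by hidden Markov models", arXiv:math/0606591.

[6] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity", *Allerton Conference*, 2010.

[7] Y. Ma, Y. Wu and P. Yang, "On the best approximation by finite Gaussian mixtures", arXiv:2404.08913.

[8] D. P. Petersen and D. Middleton, "Sampling and reconstruction of wave-number-limited functions in N-dimensional Euclidean spaces", *Information and Control* 5, 1962.

[9] D. Darrow, "Sharp Gaussian approximation on the line", arXiv:2612.31705.

[10] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions", *Acta Math.* 117, 1967.

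[11] P. Delsarte, J.-M. Goethals and J. J. Seidel, "Spherical codes and designs", *Geom. Dedicata* 6, 1977.

[12] H. Cohn and N. Elkies, "New upper bounds on sphere packings I", *Ann. of Math.* 157, 2003.

[13] A. Cohen, H. Cohn and M. Viazovska, "The stealthiest particle configurations in 8 and 24 dimensions", arXiv:2609.03121.

[14] M. Viazovska, "The sphere packing problem in dimension 8", *Ann. of Math.* 185, 2017.

[15] H. Cohn, A. Kumar, S. D. Miller, D. Radchenko and M. Viazovska, "The sphere packing problem in dimension 24", *Ann. of Math.* 185, 2017.

[16] OpenAI, "A sharp Fourier certificate for planar circle packing", preprint, github.com/openai/math, September 2026.
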